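\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ei}{\mathbb{E}_{\mathrm{inv}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}

\begin{document}

\title{Gaussian fluctuations around equilibrium\\ for non-resonant Hamiltonians and random product states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bauer, Bernard and Jin showed that the reduced density matrix of a small subsystem has Gaussian fluctuations if the dynamics fills the whole unitary group. We prove Gaussian fluctuations for the infinite-time statistics of a single Schr\"odinger trajectory. We assume that the Hamiltonian is non-resonant, and that the subsystem carries an observable which is not conserved to exponential accuracy. For Haar-random product initial states with local dimension $q\ge12$, the relative error and the probability of failure are exponentially small in the volume, for subsystems up to a small fixed fraction of the system. A non-local Hamiltonian shows that this statement is false for $q=2$. For finite-range Hamiltonians, any $q\geq 2$ and any positive temperature, the same conclusion holds for products of random thermal pure states on blocks of a sufficiently large fixed size. For a random initial state in an energy shell we compute the covariance. It corrects the Gibbs covariance proposed by Bauer, Bernard and Jin, and it gives back the Gaussian unitary ensemble (GUE) for translation-invariant chains when the shell is the whole space.
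\end{abstract}

\maketitle

{\bf Introduction.--}
There are two standard ways of saying that a pure state of a large quantum system is in equilibrium. Typicality draws the state at random from an energy shell \cite{Goldstein,Popescu}. Equilibration follows one trajectory and draws the time at random \cite{Reimann,Linden}. Both are laws of large numbers for reduced density matrices. Bauer, Bernard and Jin \cite{BBJ} gave a corresponding central limit theorem: if the evolution covers the unitary group densely, the fluctuations are those of the GUE. They also proposed a finite temperature version for flows that conserve the energy and cover the unitary group of a shell. As they point out, these two requirements conflict at any fixed shell width, because such a flow preserves each eigenspace. The sharper Gaussian approximations known for induced states and Wishart matrices \cite{ASY,BDER,RR} also start from a fully random vector.

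Less is known for the evolution under one Hamiltonian. Gaussian time statistics are expected from the eigenstate thermalisation hypothesis (ETH) \cite{Srednicki}, and have been derived for certain quasi-free models and small quenches \cite{CVZ}. Without resonances the trajectory samples a random phase ensemble, whose moments are studied in \cite{Mark}. The general theorems on subsystems give upper bounds: on the variance \cite{Reimann,Linden}, on all moments \cite{RPA}, and exponentially small ones for random product states \cite{HH,Huang}. Upper bounds cannot give the shape of the law. For that, the higher cumulants must be compared with the variance, which is itself exponentially small and depends on the unknown eigenvectors.

This letter makes that comparison. We obtain Gaussian fluctuations along a single trajectory started from a random product state, without ergodicity on the unitary group, ETH or weak coupling. To our knowledge no such theorem was available for general interacting Hamiltonians.

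\medskip
{\bf Quantum systems with a fixed Hamiltonian.--}
Let $V$ consist of $n$ sites of dimension $q$, let $v\subset V$, and set $N=q^n$ and $M=q^{|v|}$. Throughout, $H$ has simple spectrum, $H|i\ket=E_i|i\ket$. For an initial state $\psi$ we set $p_i=|\bra i|\psi\ket|^2$. The unitaries commuting with $H$ form a torus. The most that an energy-conserving flow can do is therefore to sample
\begin{equation}\label{phase}
\rho=|\psi_z\ket\bra\psi_z|,\qquad |\psi_z\ket=\sum_i\sqrt{p_i}\,z_i|i\ket,
\end{equation}
with $z_i$ independent and uniform on the unit circle. We write $\Ei$ for this average. The symbol $\E$ and all probabilities in the theorems refer to the choice of $\psi$.

Call $H$ \emph{non-resonant} if $\sum_ik_iE_i\neq0$ for every nonzero integer vector with $\sum_ik_i=0$. By the Kronecker--Weyl theorem, \eqref{phase} is then the law of the state $e^{-\ii Ht}\psi$ for $t$ uniform in $[0,T]$, in the limit $T\to\infty$ (see \cite{Mark}). \emph{For non-resonant $H$, all the results below thus describe the time statistics of one trajectory.} The condition is generic. By \cite{LPC}, it holds almost everywhere in any linear space of qubit Hamiltonians that contains the one-site and nearest-neighbour terms of a chain running through all the qubits.

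We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms. For a Hermitian $a$, put
\begin{equation}\label{var}
X_a=\Tr a\rho-\Ei\Tr a\rho,\qquad \sigma_a^2=\Ei X_a^2=\sum_{i\ne j}p_ip_j|a_{ij}|^2 .
\end{equation}
Let $\rho_v$ be the reduction of $\rho$ to $v$, $\delta\rho_v=\rho_v-\Ei\rho_v$ and $\sigma_v^2=\Ei\Tr\delta\rho_v^2$. Let $G_v$ be the centred Gaussian Hermitian matrix for which $\Tr aG_v$ has variance $\sigma_a^2$. Laws are compared, at fixed $\psi$, in total variation $d_{\rm TV}$ or in the quadratic Wasserstein distance $W_2$ of the Hilbert--Schmidt norm.

\begin{theorem}\label{T1}
For each $q\ge12$ there are $c>0$ and $n_0$, depending only on $q$, with the following property. Let $n\ge n_0$, let $H$ be any Hamiltonian with simple spectrum, and let $\psi$ be a product of $n$ independent Haar-random one-site states. Let $a$ be Hermitian with $\|a\|\le1$ and
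\begin{equation}\label{active}
\frac1N\sum_{i\ne j}|a_{ij}|^2\ge e^{-cn}.
\end{equation}
Then, with probability at least $1-e^{-cn}$, we have $\sigma_a^2\ge(2q)^{-n}$ and
\begin{equation}\label{scalar}
d_{\rm TV}\big(X_a/\sigma_a,\ \mathcal N(0,1)\big)\le e^{-cn}.
\end{equation}
If $a$ is supported in $v$ and $|v|\le cn$, then with probability at least $1-e^{-cn}$,
\begin{equation}\label{matrix}
W_2(\delta\rho_v,G_v)\le e^{-cn}\sigma_v .
\end{equation}
\end{theorem}

Condition \eqref{active} is mild. Its left side is at least $\|[H,a]\|_2^2/(4N\|H\|^2)$, which is of order $n^{-2}$ when $H$ and $a$ are local and their commutator is of order one. Qubit systems are covered by grouping the qubits into cells of four.

The randomness can also be moved into the Hamiltonian. Take a chain with $q=16$ and independent GUE couplings on the bonds. It is almost surely non-resonant. By the commutator bound, a fixed non-scalar one-site observable satisfies \eqref{active} with probability tending to one. The law of $H$ is invariant under one-site unitaries. Hence, for \emph{every} given product state and nonempty $v$ with $|v|\le cn$, \eqref{matrix} holds with probability tending to one over $H$.

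Some restriction on $q$ is necessary. In part D of the Supplementary Material we construct non-resonant, non-local qubit Hamiltonians for which the normalised distances in \eqref{scalar} and \eqref{matrix} stay bounded below, with probability bounded below.

We turn to finite temperature. Let $V\subset\mathbb Z^d$ be a disjoint union of cubes of side $\ell$. Let $H=\sum_Sh_S$, where $h_S$ is Hermitian and acts on a set $S$ of diameter at most $r$, and $\sum_{S\ni x}\|h_S\|\le J$ for every $x$. For a cube $\Lambda$ put $H_\Lambda=\sum_{S\subset\Lambda}h_S$. We prepare each cube independently in a thermal pure state \cite{SS},
\begin{equation}\label{thermal}
\psi\propto\bigotimes_\Lambda e^{-\beta H_\Lambda/2}\chi_\Lambda,\qquad \chi_\Lambda\ \text{Haar-random}.
\end{equation}

\begin{theorem}\label{T2}
Fix $q\ge2$, $d$, $r$, $J$ and $0\le\beta<\infty$. For every sufficiently large $\ell$ there are $c>0$ and $n_0$, depending only on these parameters and on $\ell$, with the following property. Let $n\ge n_0$, let $H$ be as above with simple spectrum, and let $|v|\le cn$. Let $a$ be Hermitian and supported in $v$, with $\|a\|\le1$ and $\|[H,a]\|\ge e^{-cn}$. For the initial state \eqref{thermal}, the bounds \eqref{scalar} and \eqref{matrix} hold with probability at least $1-e^{-cn}$.
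\end{theorem}

In these two theorems the covariance \eqref{var} remembers the initial state and need not be that of the GUE. It becomes deterministic for the states of canonical typicality. Let $\Pi$ project onto an energy shell of dimension $\Omega\ge2$, and let $\bra\cdot\ket=\Tr(\Pi\,\cdot)/\Omega$. With sums restricted to the shell, define
\begin{equation}\label{cov}
\mathcal C(a)=\frac1\Omega\sum_{i\ne j}|a_{ij}|^2
=\bra a^2\ket-\bra a\ket^2-\bra a(1-\Pi)a\ket-\frac1\Omega\sum_i\big(a_{ii}-\bra a\ket\big)^2 .
\end{equation}
Let $G_{\mathcal C}$ be the centred Gaussian Hermitian matrix on $v$ for which $\Tr aG_{\mathcal C}$ has variance $\mathcal C(a)$.

\begin{theorem}\label{T3}
Let $\psi$ be a random state in the shell. Suppose that the joint moments of the $p_i$ of degree at most four are within a factor $1\pm\epsilon$ of those of a Haar-random state in the shell, where $0\le\epsilon\le1/2$. Then, with an absolute constant $C$,
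\[
\E\,W_2\big(\sqrt\Omega\,\delta\rho_v,\ G_{\mathcal C}\big)\le CM^2(\Omega^{-1}+\epsilon)^{1/6}.
\]
If $\Pi=1$, $H$ is translation invariant on a ring and $v$ is an interval, then $\mathcal C(a)$ equals the traceless GUE covariance $\Tr a^2/M-(\Tr a/M)^2$ up to a relative error of at most $2|v|/n$.
\end{theorem}

The GUE law of \cite{BBJ} is thus recovered with the populations $p_i$ held fixed. For $\Pi=1$ the hypothesis holds for relative-error $4$-designs, which circuits of depth $O(\log(n/\epsilon))$ produce on qubit chains \cite{SHH}.

The finite temperature formula in the arXiv text of \cite{BBJ} consists of the first two terms on the right of \eqref{cov}, evaluated in the Gibbs state. The third term is needed even for the Haar measure on the shell, because $(\Pi a\Pi)^2\ne\Pi a^2\Pi$. For example, let $a$ flip a decoupled qubit whose level splitting exceeds the width of the shell. Then $\Pi a\Pi=0$ and there is no fluctuation, whereas the first two terms give variance $1/\Omega$. The last term of \eqref{cov} measures the failure of the diagonal ETH. So the ETH affects the covariance, but the Gaussian shape does not depend on it.

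\medskip
{\bf Fluctuations from product states.--}
The proof of Theorem \ref{T1} has two steps. We first reduce it to a comparison of two Schatten norms, and then read this comparison from a random free energy.

Let $a^\circ$ be $a$ with its diagonal in the energy basis removed, so that $\|a^\circ\|\le2\|a\|$. Put $(B_a)_{ij}=\sqrt{p_ip_j}\,a^\circ_{ij}$. Then $X_a=\sum_{ij}(B_a)_{ij}\bar z_iz_j$ and $\sigma_a=\|B_a\|_2$. Let $(e_k)_{k\le M^2}$ be a Hilbert--Schmidt orthonormal basis of the Hermitian matrices on $v$. The following criterion is of a classical kind \cite{deJong} and is proved in part A.

\begin{lemma}\label{L}
Fix $\zeta>0$, and call a Hermitian $f$ good if $0<\|B_f\|_4\le\zeta\|B_f\|_2$. If $a$ is good, then $d_{\rm TV}(X_a/\sigma_a,\mathcal N(0,1))\le3\zeta^2$. If moreover $a$ is supported in $v$, $\|a\|\le1$, and one of $e_k\pm a$ is good for each $k$, then $W_2(\delta\rho_v,G_v)\le10M^3\zeta^{2/3}\sigma_v$.
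\end{lemma}

The main step is the next statement.

\begin{proposition}\label{P}
For each $Q\ge2$ there are $\varepsilon_0,c_1>0$ and $m_0$ with the following property. Let $m\ge m_0$ and let $\chi=\chi_1\otimes\dots\otimes\chi_m$ be a Haar-random product state in $(\mathbb C^Q)^{\otimes m}$. Let $\phi_i$ be finitely many unit vectors and $P_i=|\bra\phi_i|\chi\ket|^2$. Let $A$ be Hermitian with $\|A\|\le1$, and $B_{ij}=\sqrt{P_iP_j}A_{ij}$. Assume that either
\begin{itemize}
\item[(i)] $\|A\|_2^2\ge28^m$, or
\item[(ii)] $Q\ge12$, the $\phi_i$ form an orthonormal basis, and $\|A\|_2^2\ge e^{-\varepsilon_0m}Q^m$.
\end{itemize}
Then $0<\|B\|_4\le e^{-c_1m}\|B\|_2$ with probability at least $1-e^{-c_1m}$. In case (ii), $\|B\|_2^2\ge(2Q)^{-m}$ on the same event.
\end{proposition}

\begin{proof}
Almost surely all $P_i$ are positive. For $1\le\alpha\le2$ put
\[
w_{ij}=|A_{ij}|^2,\qquad Z_\alpha=\sum_{ij}w_{ij}(P_iP_j)^\alpha,\qquad\Phi(\alpha)=\E\log Z_\alpha .
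\]
Let $P=\mathrm{diag}(P_i)$. The analytic family $P^sAP^s$ has operator norm at most $1$ on $\mathrm{Re}\,s=0$, and Hilbert--Schmidt norm $Z_\alpha^{1/2}$ on $\mathrm{Re}\,s=\alpha/2$. Complex interpolation of Schatten norms at $s=1/2$ gives
\begin{equation}\label{interp}
\|B\|_4^2\le\|B\|_{2\alpha}^2\le Z_\alpha^{1/\alpha},\qquad\text{while}\qquad\|B\|_2^2=Z_1 .
\end{equation}
We must show that $Z_\alpha^{1/\alpha}\ll Z_1$ for some $\alpha>1$. In the language of the random energy model \cite{Derrida}, this says that $Z_1$ is not in a frozen phase.

Let $L_Q=1+\frac12+\dots+\frac1Q$. In case (i) set $y_*=2.95$. In case (ii) set $y_*=2.54$ for $Q=12$, $y_*=2.65$ for $13\le Q\le15$, and $y_*=2.95$ for $Q\ge16$. Part B proves three estimates, with $C$ depending only on $Q$. First, $\log Z_\alpha$ concentrates:
\begin{equation}\label{conc}
\E\,e^{s(\log Z_\alpha-\Phi(\alpha))}\le e^{Cs^2m}\qquad(|s|\le1/16,\ 1\le\alpha\le2).
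\end{equation}
Second, for $\varepsilon_0\le1/256$,
\begin{equation}\label{lower}
\frac{\Phi(1)}m\ge\log28-2L_{Q-1}\ \text{ in case (i)},\qquad
\frac{\Phi(1)}m\ge-L_Q-C\sqrt{\varepsilon_0}\ \text{ in case (ii)}.
\end{equation}
Third, there is $\alpha\in(1,2]$, depending only on $Q$, such that
\begin{equation}\label{slope}
\Phi(\alpha)-\Phi(1)\le2m(\alpha-1)\log(y_*/Q).
\end{equation}
For this $\alpha$,
\[
\frac{\Phi(\alpha)}\alpha-\Phi(1)\le m\,\frac{\alpha-1}\alpha\Big[2\log\frac{y_*}Q-\frac{\Phi(1)}m\Big].
\]
We check that the bracket is at most a negative constant. In case (i), $L_{Q-1}<\log Q+\gamma$ with $\gamma$ Euler's constant, and $(2.95\,e^\gamma)^2<27.7$. In case (ii), with $\varepsilon_0$ small, we need $y_*<Qe^{-L_Q/2}$. The right side increases with $Q$, and equals $2.5428\ldots$, $2.6508\ldots$ and $2.9512\ldots$ at $Q=12$, $13$ and $16$.

By \eqref{conc}, for any fixed $\delta>0$, both $\log Z_1$ and $\log Z_\alpha$ lie within $\delta m$ of their means except with exponentially small probability. The first claim now follows from \eqref{interp}. The second follows from \eqref{lower}, since $L_Q<\log(2Q)$ for $Q\ge12$.
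\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $Q=q$, $m=n$, $\phi_i=|i\ket$ and $A(f)=f^\circ/4$, so that $\|A(f)\|\le1$ whenever $\|f\|\le2$. By the parallelogram identity, for each $k$ there is a sign with $\|A(e_k\pm a)\|_2\ge\|A(a)\|_2$. If $c<\varepsilon_0$ and $n$ is large, \eqref{active} puts $a$ and these $M^2$ observables in case (ii). Each is good with $\zeta=e^{-c_1n}$, except with probability $e^{-c_1n}$. Since $M\le q^{cn}$, a union bound and Lemma \ref{L} give \eqref{scalar} and \eqref{matrix} for small $c$. The bound \eqref{scalar} and the lower bound on $\sigma_a$ use only $a$, and so need no assumption on its support.
\end{proof}

{\bf Fluctuations at finite temperature.--}
For Theorem \ref{T2} we need to know that a local observable connects exponentially many thermally occupied levels. Let $E_{\min}$ be the ground state energy. Part C shows that, for Hermitian $a$ supported in $v$,
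\begin{equation}\label{weight}
\sum_{i\ne j}e^{-\beta(E_i+E_j-2E_{\min})}|a_{ij}|^2\ \ge\ \frac{\|[H,a]\|^2}{(2Jn)^2}\,e^{s_0n-C|v|},
\end{equation}
where $s_0>0$ and $C$ depend only on $q,d,r,J,\beta$.

\begin{proof}[Proof of Theorem \ref{T2}]
Let $H_0=\sum_\Lambda H_\Lambda$. Every term of $H-H_0$ meets the boundary layer of thickness $r$ of some cube. Hence $\|H-H_0\|\le\epsilon_\ell n$, with $\epsilon_\ell=2drJ/\ell$. Put
\[
Q=q^{\ell^d},\qquad m=n/\ell^d,\qquad\bar p_i=\bra i|e^{-\beta H_0}|i\ket,\qquad\phi_i=\bar p_i^{-1/2}e^{-\beta H_0/2}|i\ket .
\]
Then $p_i$ is proportional to $\bar p_iP_i$. So $B_f$ is a positive multiple of the matrix $B$ of Proposition \ref{P} built from
\[
A(f)_{ij}=\frac{\sqrt{\bar p_i\bar p_j}\,f^\circ_{ij}}{4\max_k\bar p_k},
\]
and $\|A(f)\|\le1$ for $\|f\|\le2$. Jensen's inequality gives $\bar p_i\ge e^{-\beta(E_i+\epsilon_\ell n)}$, and we also have $\bar p_k\le e^{-\beta(E_{\min}-\epsilon_\ell n)}$. By \eqref{weight},
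\[
\|A(a)\|_2^2\ge(8Jn)^{-2}\exp\big[(s_0-4\beta\epsilon_\ell-(C+2)c)\,n\big].
\]
Take $\ell$ so large that $4\beta\epsilon_\ell+\ell^{-d}\log28\le s_0/2$. Then case (i) holds for small $c$ and large $n$. Since $A(f)$ is linear in $f$, we choose signs in $e_k\pm a$ and conclude as for Theorem \ref{T1}, now with $\zeta=e^{-c_1n/\ell^d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $\|a\|\le1$, and first let $\psi$ be Haar-random in the shell. Write $p_i=\xi_i/\sum_j\xi_j$, with independent exponential variables $\xi_i$ of mean one. The weights $w_{ij}=|a^\circ_{ij}|^2$ have row sums $r_i\le1$. So $\Omega^{-1}\sum w_{ij}\xi_i\xi_j$ has mean $\mathcal C(a)\le1$ and variance $\Omega^{-2}(4\sum r_i^2+2\sum w_{ij}^2)\le6/\Omega$. As $\sum_j\xi_j$ is independent of $p$, its conditional expectation given $p$ is $(\Omega+1)\sigma_a^2$. Together with H\"older's inequality for Schatten norms, this gives
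\[
\E\big(\Omega\sigma_a^2-\mathcal C(a)\big)^2\le C/\Omega,\qquad
\E\|B_a\|_4^4\le16\,\E\sum_ip_i^4\le C/\Omega^3 .
\]
The quantities $\sigma_a^2$, $\sigma_a^4$ and $\sum p_i^4$ are polynomials in $p$ of degree at most four with nonnegative coefficients. For the general $\psi$ of the theorem, the first bound therefore holds with $C(\Omega^{-1}+\epsilon)$, and the second with a larger $C$. Now apply \eqref{Tvar}--\eqref{polar} of part A to $\sqrt\Omega\,\delta\rho_v$ with $\Sigma=\mathcal C$. They give $\E\mathcal S^2\le CM^4(\Omega^{-1}+\epsilon)$, and the choice $\eta=(\Omega^{-1}+\epsilon)^{1/6}$ proves the first claim.

The second claim is the weak ETH argument of \cite{BKL,KLW}. We may take $a$ traceless. Let $\bar a$ be the average of its $n$ translates. The spectrum is simple, so $a_{ii}=\bar a_{ii}$. Translates with disjoint supports are orthogonal, and each translate overlaps fewer than $2|v|$ translates. Hence $N^{-1}\sum_ia_{ii}^2\le N^{-1}\|\bar a\|_2^2\le(2|v|/n)\Tr a^2/M$, with the last trace taken on $v$.
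\end{proof}

{\bf Conclusion.--}
Gaussian fluctuations of reduced density matrices do not require a dynamics that fills the unitary group. Dephasing under one non-resonant Hamiltonian is enough, provided the subsystem is not frozen and the initial state is random on cells of a sufficiently large fixed size.

Several questions remain open. Theorem \ref{T1} is undecided for $3\le q\le11$, and for $q=2$ with local Hamiltonians. We send time to infinity before the volume, and give no bound on the time required. Finally, the fluctuations are centred at the time average, and whether that average is a Gibbs state is the separate problem of thermalisation.

\newpage
\centerline{\Large\bf Supplementary Material}
\bigskip

{\bf A- Gaussian approximation on the torus of phases}
\medskip

A random matrix $T$ is a \emph{Stein kernel} for a centred random vector $X$ if $\mathbf E[X_kF(X)]=\sum_l\mathbf E[T_{kl}\partial_lF(X)]$ for all smooth test functions $F$. We use two known bounds. In dimension one, $d_{\rm TV}(X,\mathcal N(0,1))\le2\,\mathbf E|T-1|$ \cite{NP}. In any dimension, $W_2(X,\mathcal N(0,I))^2\le\mathbf E\|T-I\|_2^2$ \cite{LNP}.

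Since $B_a$ has zero diagonal, $X_a$ is an eigenfunction of the Laplacian of the torus with eigenvalue $-2$. As in \cite{Meckes}, integration by parts shows that $T_{kl}=\frac12\nabla X_{e_k}\cdot\nabla X_{e_l}$ is a Stein kernel for the coordinates $X_{e_k}$ of $\delta\rho_v$. Likewise $T(a)=\frac12|\nabla X_a|^2$ is one for $X_a$. With $B=B_a$, the derivative of $X_a$ in the $i$-th angle is $2\,\mathrm{Im}(\bar z_i(Bz)_i)$. Hence
\[
T(a)=\sigma_a^2+\sum_{i\ne j}(B^2)_{ij}\bar z_iz_j-\mathrm{Re}\sum_i\bar z_i^2(Bz)_i^2 .
\]
The last sum consists of monomials $\bar z_i^2z_jz_k$ with $j,k\ne i$. They are orthogonal to the other terms, and to each other for distinct $i$. Also $\Ei|(Bz)_i|^4\le2((B^2)_{ii})^2$. Therefore
\begin{equation}\label{Tvar}
\Ei\big(T(a)-\sigma_a^2\big)^2\le2\|B_a\|_4^4 .
\end{equation}
This proves the first claim of Lemma \ref{L}.

The covariance of $\delta\rho_v$ may be degenerate, so we regularise it. Let $X\in\mathbb R^{M^2}$ have a symmetric Stein kernel $T$, let $0\le\Sigma\le I$, and put $\mathcal S^2=\Ei\|T-\Sigma\|_2^2$. Let $\xi$ be an independent standard Gaussian vector and $0<\eta\le1$. Then $X+\eta\xi$ has Stein kernel $T+\eta^2I$. Apply the $W_2$ bound to $(\Sigma+\eta^2I)^{-1/2}(X+\eta\xi)$, undo the linear map, and remove the noise on both sides. This gives
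\begin{equation}\label{W}
W_2\big(X,\mathcal N(0,\Sigma)\big)\le2\eta M+\sqrt2\,\eta^{-2}\mathcal S .
\end{equation}
Viewing $T$ and $\Sigma$ as quadratic forms, polarisation gives
\begin{equation}\label{polar}
\mathcal S^2\le M^4\sup_{\|f\|_2=1}\Ei\big(T(f)-\Sigma(f)\big)^2 .
\end{equation}
The same argument bounds $\E\mathcal S^2$, with $\E\Ei$ in place of $\Ei$ on the right.

For the second claim of Lemma \ref{L}, note that $\sigma_f\le\sqrt M\|f\|\sigma_v$ for $f$ supported in $v$. The triangle inequality gives $\|B_{e_k}\|_4\le3\sqrt M\zeta\sigma_v$. Hence $\|B_f\|_4\le3M^{3/2}\zeta\sigma_v$ when $\|f\|_2=1$ on $v$. Take $X=\delta\rho_v/\sigma_v$ and let $\Sigma$ be its covariance, which has trace one. By \eqref{Tvar} and \eqref{polar}, $\mathcal S\le M^2\delta$ with $\delta=13M^3\zeta^2$. If $\delta\le1$, take $\eta=\delta^{1/3}$ in \eqref{W}. Otherwise use $W_2\le2$. In both cases $W_2\le4M^2\delta^{1/3}\le10M^3\zeta^{2/3}$.

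\bigskip
{\bf B- Estimates on the free energy}
\medskip

We use the notation of Proposition \ref{P}, and write $\E_x$ for the average over $\chi_x$. For a density matrix $\tau$ on $\mathbb C^Q$ let $u_\tau=\bra\chi_x|\tau|\chi_x\ket$. Its mean is $1/Q$, and for pure $\tau$ it has the law of a $\mathrm{Beta}(1,Q-1)$ variable $u$.

Write $P_i=\bra\chi|\omega_i|\chi\ket$ with $\omega_i=|\phi_i\ket\bra\phi_i|$. Let $P_i^{(x)}$ be the expectation in $\chi_1\otimes\dots\otimes\chi_x$ of the marginal of $\omega_i$ on the first $x$ sites, with $P_i^{(0)}=1$. Then
\begin{equation}\label{chain}
P_i=\prod_{x=1}^mu_{i,x},\qquad u_{i,x}=P_i^{(x)}/P_i^{(x-1)}=u_{\tau_{i,x}},
\end{equation}
where the density matrix $\tau_{i,x}$ depends only on $\chi_1,\dots,\chi_{x-1}$. This also holds for mixed $\omega_i$.

\medskip
\emph{Proof of \eqref{conc}.}
Fix all sites except $x$. Then $Z_\alpha=K\sum_{ij}\pi_{ij}(u_iu_j)^\alpha$, where the number $K$ and the probability vector $\pi$ do not depend on $\chi_x$, and each $u_i$ has the law of $u$. Put $D=\log K-\log Z_\alpha\ge0$. By the Jensen and Cauchy--Schwarz inequalities,
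\[
\E_xe^{D/8}\le\max_{ij}\E_x(u_iu_j)^{-1/4}\le\E u^{-1/2}=:C_0<\infty .
\]
The martingale differences of $\log Z_\alpha$ are $d_x=\E[\E_xD-D\mid\chi_1,\dots,\chi_x]$. Given the earlier sites, $d_x$ has mean zero and $e^{|d_x|/8}$ has mean at most $C_0^2$. By Taylor's formula, the conditional mean of $e^{sd_x}$ is at most $e^{Cs^2}$ for $|s|\le1/16$. Multiplying over $x$ gives \eqref{conc}.

\medskip
\emph{Proof of \eqref{lower}.}
By concavity in $\tau$, $\E_x\log u_\tau\ge\E\log u=-L_{Q-1}$. So $\E\log P_i\ge-mL_{Q-1}$ by \eqref{chain}. Jensen's inequality with the weights $w_{ij}/\|A\|_2^2$ gives $\Phi(1)\ge\log\|A\|_2^2-2mL_{Q-1}$, which settles case (i).

For case (ii), we first show that $Q\,\E_x[u_\tau\log u_{\tau'}]\ge-L_Q$ for all $\tau,\tau'$. By concavity we may take $\tau'$ to project on the first basis vector. By phase invariance, only the diagonal entries of $\tau$ then contribute. The squared moduli $u_1,\dots,u_Q$ of the coordinates are uniform on the simplex. They satisfy $Q\,\E[u_1\log u_1]=1-L_Q$, and $Q\,\E[u_k\log u_1]=-L_Q$ for $k\ne1$. The claim follows. Expand $\log P_j$ and $P_i$ by \eqref{chain}, and integrate the sites from last to first, to get
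\begin{equation}\label{cross}
Q^m\,\E[P_i\log P_j]\ge-mL_Q .
\end{equation}
Let $Y=\sum_{ij}w_{ij}P_i$. The row sums of $w$ are at most one and $\sum_iP_i=1$, so $Y\le1$. Its mean is $\kappa=\|A\|_2^2/Q^m\ge e^{-\varepsilon_0m}$. Jensen's inequality gives $Y\log Z_1\ge Y\log Y+\sum_{ij}w_{ij}P_i\log P_j$, and $\E[Y\log Y]\ge\kappa\log\kappa$. Let $\tilde\E$ be the expectation with density $Y/\kappa$. By \eqref{cross},
\[
\tilde\E\log Z_1\ge\log\kappa-mL_Q .
\]
This density is at most $1/\kappa$. So \eqref{conc} and Jensen's inequality give $s(\tilde\E\log Z_1-\Phi(1))\le\varepsilon_0m+Cs^2m$. Taking $s=\sqrt{\varepsilon_0}$ proves case (ii).

\medskip
\emph{Proof of \eqref{slope}.}
The Gibbs weights $\nu_{ij}=w_{ij}(P_iP_j)^\alpha/Z_\alpha$ turn out to have bounded Fisher information per site. They therefore cannot concentrate on pairs with very large overlaps. Related identities for coherent state transforms appear in \cite{Carlen}.

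To avoid zeros, replace $\omega_i$ by $(1-\delta)\omega_i+\delta Q^{-m}I$ with $0<\delta\le1/2$. The modified $Z_\alpha$ lies between $Z_\alpha/16$ and $\sum w_{ij}$. So \eqref{slope} passes to the limit $\delta\to0$ by dominated convergence. Sums below run over the pairs with $w_{ij}>0$.

Let $\Delta$ and $\nabla$ be one quarter of the Laplacian and one half of the gradient on the unit sphere of $\mathbb C^Q$, acting on $\chi_x$. Since $u_\tau-1/Q$ is a spherical harmonic of degree two,
\begin{equation}\label{geom}
\Delta u_\tau=1-Qu_\tau,\qquad|\nabla u_\tau|^2=\bra\chi_x|\tau^2|\chi_x\ket-u_\tau^2\le u_\tau(1-u_\tau).
\end{equation}
Hence $\Delta\log u_\tau\ge-(Q-1)$. As a function of $\chi_x$, each $P_i$ is a positive multiple of some $u_\tau$, so $\Delta\log P_i\ge-(Q-1)$. Now
\[
\Delta\log Z_\alpha=\alpha\sum_{ij}\nu_{ij}\,\Delta\log(P_iP_j)+\sum_{ij}\frac{|\nabla\nu_{ij}|^2}{\nu_{ij}},
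\]
and the left side integrates to zero. Therefore
\begin{equation}\label{fisher}
\E_x\sum_{ij}\frac{|\nabla\nu_{ij}|^2}{\nu_{ij}}\le2\alpha(Q-1).
\end{equation}
For smooth positive functions $\nu$ and $h$, integration by parts gives
\begin{equation}\label{ground}
\E_x\Big[\nu\,\frac{-\Delta h}h\Big]=\E_x\Big[\nabla\nu\cdot\frac{\nabla h}h-\nu\frac{|\nabla h|^2}{h^2}\Big]\le\frac14\,\E_x\frac{|\nabla\nu|^2}\nu .
\end{equation}
Take $h=(y+0.9)e^{y/10}$ with $y=Qu_\tau$. It is convex in $y$, so \eqref{geom} yields
\[
\frac{-\Delta h}{Qh}\ge(y-1)\frac{h'}h-y\Big(1-\frac yQ\Big)\frac{h''}h=g_0(y)+\frac{g_1(y)}Q=:g(y),
\]
where
\[
g_0(y)=0.09\,y+0.7-\frac{1.72}{y+0.9},\qquad g_1(y)=y^2\Big(0.01+\frac{0.2}{y+0.9}\Big).
\]
Both functions are increasing, and convex in $\log y$, on $(0,\infty)$. Indeed $yg_1'$ is increasing, and
\[
(yg_0')'=0.09+1.72\,\frac{0.9-y}{(y+0.9)^3}\ge0.09-\frac{1.72}{27\cdot0.81}>0 .
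\]
Apply \eqref{ground} with $\nu=\nu_{ij}$ and $\tau=\tau_{i,x}$, which does not depend on $\chi_x$. Sum over $(i,j)$, use \eqref{fisher}, and average over the other sites. Jensen's inequality then gives
\[
g\Big(\exp\E\sum_{ij}\nu_{ij}\log(Qu_{i,x})\Big)\le\alpha\,\frac{Q-1}{2Q}.
\]
We claim that $g(y_*)>(Q-1)/(2Q)$. Since $g_1(y_*)\ge g_1(2.54)>0.43$, it suffices that $g_0(y_*)+0.93/Q>1/2$. For the three values of $y_*$ this follows from
\[
g_0(2.54)+\tfrac{0.93}{12}>0.506,\qquad g_0(2.65)+\tfrac{0.93}{15}>0.515,\qquad g_0(2.95)>0.518 .
\]
So there is $\alpha_0\in(1,2]$, depending only on $Q$, such that $\E\sum\nu_{ij}\log u_{i,x}\le\log(y_*/Q)$ for all $x$ and all $\alpha\in[1,\alpha_0]$. By \eqref{chain} and the symmetry of $\nu$,
\[
\Phi'(\alpha)=2\,\E\sum_{ij}\nu_{ij}\log P_i\le2m\log(y_*/Q).
\]
Integrating from $1$ to $\alpha_0$ proves \eqref{slope}.

\bigskip
{\bf C- Thermal weight of a local observable}
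\medskip

We prove \eqref{weight}. Let $b=\ii[H,a]$, which we may assume nonzero. It is Hermitian, has zero diagonal, and satisfies $|b_{ij}|\le2Jn|a_{ij}|$. It is supported on a set $v^+$ of $k\le(2r+1)^d|v|$ sites. Put $\mathcal Z=\Tr e^{-2\beta H}$ and $\mu_{ij}=e^{-2\beta E_i}|b_{ij}|^2$.

We first bound the total mass of $\mu$ from below. Let $H'$ be the sum of the terms not meeting $v^+$, so that $\|H-H'\|\le Jk$. Let $|l\ket$ and $E_l'$ be its eigenvectors and eigenvalues on $V\setminus v^+$. Choose a unit vector $\xi$ on $v^+$ with $b^2\xi=\|b\|^2\xi$. By Jensen's inequality,
\[
\sum_{ij}\mu_{ij}=\Tr(e^{-2\beta H}b^2)\ge\|b\|^2\sum_l\bra\xi,l|e^{-2\beta H}|\xi,l\ket\ge\|b\|^2\sum_le^{-2\beta(E_l'+Jk)}\ge\|b\|^2q^{-k}e^{-4\beta Jk}\mathcal Z .
\]

Next we bound the energy transfer. Each $h_S$ acts on at most $R=(r+1)^d$ sites. The usual counting \cite{BR} bounds the $p$-fold commutator of $H$ with $b$ by $\|b\|(2J)^pk(k+R)\cdots(k+(p-1)R)$. Summing the series with $\lambda=1/(4JR)$ gives $\|e^{\lambda H}be^{-\lambda H}\|\le2^k\|b\|$. Hence
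\[
\sum_{ij}\mu_{ij}e^{2\lambda(E_j-E_i)}\le4^k\|b\|^2\mathcal Z .
\]
By the last two displays and Jensen's inequality, the mean of $E_j-E_i$ under the normalised $\mu$ is at most $Ck$. One more use of Jensen's inequality gives
\[
\sum_{ij}e^{-\beta(E_i+E_j)}|b_{ij}|^2=\sum_{ij}\mu_{ij}e^{-\beta(E_j-E_i)}\ge e^{-Ck}\|b\|^2\mathcal Z .
\]

It remains to show that $\mathcal Z\ge e^{-2\beta E_{\min}+s_0n}$. Apply the depolarising channel $\tau\mapsto(1-\delta)\tau+\delta I/q$ to every site of the ground state. The expectation of $h_S$ changes by at most $2\delta|S|\|h_S\|$, so the energy rises by at most $2\delta Jn$. King's theorem \cite{King} states that the minimal output entropy of $n$ copies of this channel is $n$ times that of one copy. The resulting state thus has entropy at least $n(\delta/q)\log(q/\delta)$. By the Gibbs variational principle we may take $s_0=(\delta/q)\log(q/\delta)-4\beta J\delta$, which is positive for small $\delta$.

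\bigskip
{\bf D- The singular case of qubits}
\medskip

We show that Theorem \ref{T1} fails for $q=2$, by planting a frozen random energy model in the eigenbasis. Here $c$ and $C$ denote positive absolute constants, and $n$ is large.

Let $U_k$ be a product of $k$ independent uniform variables on $[0,1]$. Put $\theta=1.9$, $\kappa=1+\theta$ and $\lambda=e^{-n/\kappa}$. The density of $-\log U_k$ is $\kappa^{-k}e^{\theta x}\gamma_k(x)$, where $\gamma_k$ is the Gamma density of shape $k$ and rate $\kappa$. We have $\gamma_k\le Ck^{-1/2}$ everywhere, and $\gamma_n\ge cn^{-1/2}$ within distance one of $n/\kappa$. Since $0<\theta<2$, it follows that for all $y>0$,
\begin{equation}\label{tails}
\mathbb P(U_k>y)\le\frac{C}{\sqrt k\,\kappa^ky^\theta},\qquad
\pi_n:=\mathbb P(U_n>\lambda)\asymp\frac1{\sqrt n\,\kappa^n\lambda^\theta},\qquad
\E[U_n^2;\,U_n\le\lambda]\le C\pi_n\lambda^2 .
\end{equation}
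Choose $K$ with $1\le2^K\pi_n<2$. Then $K/n\to(\log\kappa-\theta/\kappa)/\log2=0.59\ldots$

For $s\in\{0,1\}^K$ define a product vector $\phi_s$ of $n$ qubits. Its factor at site $x\le K$ is $W_{s_1\dots s_{x-1}}|s_x\ket$, and its factor at site $x>K$ is $W'_{s,x}|0\ket$. All the matrices $W$ and $W'$ are independent Haar unitaries. These vectors are orthonormal. Complete them with a Haar-random basis of their orthogonal complement.

Fix a product state $\chi$. Each $P_s=|\bra\phi_s|\chi\ket|^2$ has the law of $U_n$. Suppose $s$ and $s'$ first differ at position $h+1$. Then $P_s$ and $P_{s'}$ share their first $h$ factors, and their last $n-h-1\ge n/3$ factors are independent. Bounding the two remaining factors by one and using \eqref{tails},
\[
\mathbb P(P_s>\lambda,\ P_{s'}>\lambda)\le C\pi_n^2\kappa^{2h}\,\E U_h^{2\theta}=C\pi_n^2(8.41/4.8)^h .
\]
There are $4^K2^{-h-1}$ such ordered pairs, and $8.41/4.8<2$. So the number of $s$ with $P_s>\lambda$ has mean in $[1,2)$ and bounded second moment. It is therefore positive with probability at least $c$.

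By \eqref{tails}, the sum of $P_s^2$ over the other $s$ has mean at most $C\lambda^2$. The same sum over the complementary basis has mean at most $2/(2^n-2^K)$. This is $o(\lambda^2)$, because $2/\kappa<\log2$. By Markov's inequality, the squared overlaps $P_k$ with the whole basis satisfy
\begin{equation}\label{frozen}
\sum_kP_k^2\le C\max_kP_k^2
\end{equation}
with probability at least $c$. By Fubini's theorem we can fix the basis $(\phi_k)$ so that \eqref{frozen} holds with probability at least $c$ over a Haar-random product state $\chi$.

Add one more qubit, which will be $v$. Let $H$ have the eigenvectors $|0\ket\otimes\phi_k$ and $|1\ket\otimes\phi_k$, with any non-resonant eigenvalues. Let $a$ be the Pauli matrix $\sigma^x$ on $v$, so that the left side of \eqref{active} equals one. For a product initial state, $X_a$ is a multiple of $\sum_kP_k\cos\vartheta_k$, with independent uniform angles $\vartheta_k$. The characteristic function of $X_a/\sigma_a$ is the product of Bessel functions
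\[
t\mapsto\prod_kJ_0\Big(\sqrt2\,t\,P_k\Big/\big(\textstyle\sum_lP_l^2\big)^{1/2}\Big).
\]
On the event \eqref{frozen} it vanishes at some $t\in(0,C]$, where the Gaussian characteristic function is at least $e^{-C^2/2}$. So $X_a/\sigma_a$ is at distance at least $c$ from $\mathcal N(0,1)$, both in $d_{\rm TV}$ and in $W_2$. Here $\sigma_v=\sigma_a$, so we also have $W_2(\delta\rho_v,G_v)\ge c\,\sigma_v$.

\end{document}
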